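\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{\textsc{On First Choices under Top-Strategy-Proof Assignment Rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reallocation of $n$ objects among $n$ agents who own one object each and have strict preferences. A probabilistic rule is SD-top-strategy-proof if no misreport raises an agent's probability of receiving her first choice. We ask how many first choices such a rule can deliver if it must also be SD-efficient and SD-individually rational. We construct a rule that has the three properties at every profile. When preferences are independent and uniformly random, it gives $(1-1/e)n+O(1)$ agents their first choice in expectation, which is within an additive constant of the maximum over all rules. The Top Trading Cycles (TTC) rule gives $(n+1)/2$. In the same random model, any rule that protects the top two positions from manipulation delivers at most $0.618\,n$ first choices for large $n$. Nevertheless, for every fixed $k$, there is an SD-efficient and SD-individually rational rule that protects the top $k$ positions and has bounded expected average rank, whereas that of TTC grows like $\ln n$. In particular, contrary to a recent claim, the three properties do not characterize TTC when $n\ge4$.

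\medskip
\noindent MSC2010 Subject Classification: 91B68, 91B14, 60C05
\end{abstract}

\section{Introduction}

\subsection{Problem Description and Related Literature}

In the assignment problem with initial endowments, each of $n$ agents owns one indivisible object and ranks all $n$ objects strictly. A rule reallocates the objects, possibly by lottery, on the basis of the reported rankings. The standard solution is Gale's Top Trading Cycles (TTC) rule \citep{ss74}. \citet{ma94} shows that it is the only deterministic rule that is Pareto-efficient, individually rational and strategy-proof.

These axioms are costly in terms of ranks. When preferences are independent and uniformly random, TTC gives about half of the agents their first choice, and the average rank of the assigned objects is about $\ln n$ \citep{knuth96}. A planner who ignores incentives and ownership can give a share of about $1-1/e$ their first choice, and can also keep the average rank bounded \citep{nikzad22}.

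\citet{snrs25} propose a weaker incentive requirement, SD-top-strategy-proofness. It rules out only those misreports that make the agent's first choice more likely. Their Theorem~1 states that TTC is the only probabilistic rule that is SD-efficient, SD-individually rational and SD-top-strategy-proof. \citet{drss25} state the same for a class of domains that includes the unrestricted one. These statements would imply that the weaker requirement brings no gain.

\subsection{Motivation and Contribution of the Paper}

Top-strategy-proofness is meant for agents who care mainly about their first choice. For such agents, the natural measure of a rule is the number of first choices it grants. We therefore ask how large this number can be under the three axioms. We also ask what changes under SD-top-$k$-strategy-proofness, which protects each of an agent's $k$ smallest upper contour sets.

Theorem~\ref{th:rules} gives a large family of rules for every $n$ and $k$. A trading procedure selects some \emph{winners}, each of whom receives one of her top $k$ objects. The remaining objects can then be distributed among the remaining agents in \emph{any} individually rational way, using the whole reported profile, and the resulting rule is SD-top-$k$-strategy-proof. Distributing them so as to minimize the sum of ranks gives an SD-efficient rule $\varphi^k$.

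The other results concern independent, uniformly random preferences.
\begin{itemize}
\item The rule $\varphi^1$ grants $(1-1/e)n+O(1)$ first choices in expectation. No rule of any kind exceeds this by more than a constant (Theorem~\ref{th:first}). So the three axioms together cost only a bounded expected number of first choices, however large the market.
\item This is possible only for $k=1$. Every SD-top-$2$-strategy-proof rule falls short of the maximum by at least $0.015\,n$ for large $n$, even if it is neither efficient nor individually rational (Theorem~\ref{th:two}).
\item For every fixed $k$, the expected average rank under $\varphi^k$ is bounded independently of $n$ (Theorem~\ref{th:rank}). It follows that $\varphi^k$ departs from TTC for a positive fraction of the agents (Corollary~\ref{cor}).
\end{itemize}
We do not determine the best attainable share of first choices for $k\ge2$, or the best bound on the average rank as a function of $k$.

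These results contradict the two characterizations quoted above on the unrestricted domain. Example~\ref{ex} exhibits the conflict with four agents. The proof of \citet{snrs25} correctly shows that the cycles formed by first choices must be executed. It then applies an induction hypothesis to the market that remains. However, an agent's best remaining object need not be her first choice, so the rule induced on that market need not be top-strategy-proof. Ma's theorem is not affected.

\subsection{Other Related Literature}

Our procedure treats an agent who has missed her top $k$ objects as temporarily indifferent among all objects that she likes at least as much as her endowment. It is thus a version of TTC with indifferences. Efficient, individually rational and strategy-proof rules of that kind are due to \citet{am11} and \citet{jm12}; see also \citet{adk12}, \citet{plaxton13}, \citet{sase13} and, under matroid constraints, \citet{kawase26}. We need more than strategy-proofness for the coarsened preferences, since incentives must survive every later reallocation among the indifferent agents. We prove this directly. The counters that we use, and the argument based on a gap in their values, are borrowed from auction and push--relabel algorithms \citep{bertsekas88,gt88}. Letting one agent wait while the others trade is the standard way to analyze incentives in TTC and goes back to \citet{roth82}.

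Without endowments, the Boston mechanism \citep{as03} is top-strategy-proof and maximizes the number of first choices. \citet{dms18} study the mechanisms with the latter property. Rank-minimizing assignments in uniform markets are studied by \citet{nikzad22} and \citet{ok23}, and the corresponding bound for uniform costs is due to \citet{walkup79}. Nikzad also obtains a Bayesian incentive compatible implementation. These works do not require individual rationality with respect to endowments. Our rules satisfy it, and their incentive constraints hold at every profile.

Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:rule} describes the trading procedure, and Section~\ref{sec:results} contains the theorems and their proofs.

\section{Preliminaries}\label{sec:prelim}

The agents are $N=\{1,\dots,n\}$ and the objects are $X=\{x_1,\dots,x_n\}$. Agent $i$ is endowed with $x_i$. Her preference $P_i$ is an arbitrary linear order on $X$, and $P_N=(P_1,\dots,P_n)$ is a profile. We write $r_i(x)$ for the rank of $x$ in $P_i$ and $P_i(1)$ for the object of rank $1$. The upper contour set of $x$ is $U(x,P_i)=\{y: r_i(y)\le r_i(x)\}$. The objects in $U_i=U(x_i,P_i)$ are \emph{acceptable} to $i$.

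\subsection{Probabilistic assignments and their properties}

A deterministic assignment is a bijection $\nu:N\to X$. It is individually rational if $\nu(i)\in U_i$ for all $i$, and its \emph{total rank} is $\sum_i r_i(\nu(i))$. A probabilistic assignment is a bi-stochastic matrix $A$, where $A_{ix}$ is the probability that $i$ receives $x$. For $S\subseteq X$, let $A_{iS}=\sum_{x\in S}A_{ix}$. By the Birkhoff--von Neumann theorem, every such matrix is a lottery over deterministic assignments. A \emph{rule} $\varphi$ maps profiles to probabilistic assignments.

\begin{definition}
$A'$ \emph{SD-dominates} $A$ at $P_N$ if $A'_{iU(x,P_i)}\ge A_{iU(x,P_i)}$ for all $i$ and $x$, with at least one strict inequality. A rule $\varphi$ is \textbf{SD-efficient} if $\varphi(P_N)$ is never SD-dominated at $P_N$.
\end{definition}

\begin{definition}
A rule $\varphi$ is \textbf{SD-individually rational} if $\varphi_{iU_i}(P_N)=1$ for all $P_N$ and $i$.
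\end{definition}

\begin{definition}
Let $1\le k\le n$. A rule $\varphi$ is \textbf{SD-top-$k$-strategy-proof} if, for all $P_N$, $i$, $P_i'$ and all $x$ with $r_i(x)\le k$,
\[
\varphi_{iU(x,P_i)}(P_N)\ \ge\ \varphi_{iU(x,P_i)}(P_i',P_{-i}).
\]
\end{definition}

The requirement becomes stronger as $k$ grows. For $k=1$ it is the SD-top-strategy-proofness of \citet{snrs25}, and for $k=n$ it is SD-strategy-proofness.

\subsection{Random profiles}

Probabilities and expectations refer to a profile whose $n$ preferences are independent and uniformly distributed. The expected number of first choices and the expected average rank of a rule are
\[
F_n(\varphi)=\E\sum_{i}\varphi_{iP_i(1)}(P_N),\qquad
R_n(\varphi)=\frac1n\,\E\sum_{i}\sum_{x}r_i(x)\,\varphi_{ix}(P_N).
\]
An agent \emph{claims} her first choice. The expected number of claimed objects is
\[
D_n=n\bigl(1-(1-1/n)^n\bigr)=(1-1/e)\,n+O(1).
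\]
Each object is assigned only once, so $F_n(\varphi)\le D_n$ for every rule.

We use the bounded differences inequality \citep{mcdiarmid89}. If a function of $n$ independent variables changes by at most $d$ when one variable is changed, then it exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/(nd^2))$, and likewise for falling below its mean. An event is \emph{overwhelmingly likely} if it fails with probability $e^{-\Omega(n)}$.

\section{Trading Cycles with Counters}\label{sec:rule}

Fix $k$ and a profile. The \emph{targets} of agent $i$ are her acceptable objects of rank at most $k$. Throughout the procedure, each agent holds one object and each object carries a counter. Initially agent $i$ holds $x_i$, all counters are $0$, and all agents and objects are \emph{present}. An agent who leaves takes with her the object that she holds. The following steps are repeated until everyone has left.

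\begin{enumerate}
\item A present agent is a \emph{seeker} if one of her targets is present, and a \emph{broker} otherwise. A seeker points to her best present target. A broker considers her present acceptable objects with the lowest counter, and points to the one she likes best among them. Every present object points to its holder.
\item Choose a cycle and \emph{clear} it: each agent in the cycle takes the object to which she points, and the counter of each of these objects rises by one.
\item Each seeker in the cycle leaves. She is a \emph{winner}, and her object is \emph{won}. Each broker in the cycle whose new object has counter $n+1$ also leaves, and her object is \emph{retired}. All other agents stay.
\end{enumerate}

Agents always hold acceptable objects, and an agent may point to the object she holds. So all pointers are defined and a cycle exists. Counters never exceed $n+1$, so at most $n(n+1)$ cycles are cleared.

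Call an agent \emph{untouched} if she has not yet been in a cleared cycle. An untouched agent holds her endowment, and its counter is $0$. A broker never becomes a seeker, so every seeker is untouched. Also, a seeker points to her best present object, because her targets form an upper contour set.

\begin{claim}\label{cl:order}
The final holdings and the set of winners do not depend on the order in which cycles are chosen.
\end{claim}

\begin{proof}
Two distinct cycles $C$ and $C'$ at the same stage are disjoint. Clearing $C$ affects only the agents and objects in $C$, and each of these objects either leaves or gets a higher counter. An agent in $C'$ points to an object outside $C$. She therefore keeps her role and her pointer when $C$ is cleared. Hence $C$ and $C'$ can be cleared one after the other in either order, with the same result. Since the procedure terminates, it follows by induction that the final state is unique \citep{newman42}.
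\end{proof}

Agents who are not winners are \emph{losers}. We write $L$ for the set of losers and $Y$ for the set of objects that are never won, so $|L|=|Y|$.

\begin{definition}
A \textbf{$k$-completion} at $P_N$ is an individually rational deterministic assignment that gives every winner the object that she won. The rule $\varphi^k$ selects the uniform lottery over the $k$-completions of minimum total rank.
\end{definition}

The final holdings form a $k$-completion, so $\varphi^k$ is well defined. When $k=n$ there are no brokers, and $\varphi^n$ is the TTC rule. The results below also hold if $\varphi^k$ selects a single $k$-completion of minimum total rank, which can be computed in polynomial time.

\begin{example}\label{ex}
Let $n=4$ and $k=1$. The acceptable objects, from best to worst, are
\[
P_1: x_1;\qquad P_2: x_1,x_3,x_2;\qquad P_3: x_1,x_2,x_4,x_3;\qquad P_4: x_2,x_4 .
\]
Agent 1 wins $x_1$. Agents 2 and 3 become brokers and exchange their objects. TTC makes the same exchange and ends with $(x_1,x_3,x_2,x_4)$. Here, however, agent 3 stays and points to $x_4$, whose counter is still $0$. She trades with agent 4, who wins $x_2$. The only $1$-completion is $(x_1,x_3,x_4,x_2)$, which grants two first choices instead of one. For $n>4$, add agents who rank their own endowments first and whose endowments are unacceptable to agents $1,\dots,4$.
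\end{example}

Our benchmark is the following result of \citet{knuth96}; see also \citet{as98}.

\begin{theorem*}
At a random profile, the multiset of ranks assigned by TTC has the same distribution as under a serial dictatorship, in which the agents choose their best remaining object in a fixed order.
\end{theorem*}

Hence, for $0\le r<n$, the expected number of agents whose TTC object has rank greater than $r$ is
\begin{equation}\label{eq:ttc}
\sum_{t=0}^{n-1}\binom tr\Big/\binom nr=\frac{n-r}{r+1}.
\end{equation}
In particular, $F_n(\mathrm{TTC})=(n+1)/2$ and $R_n(\mathrm{TTC})=\ln n+O(1)$.

\section{Results}\label{sec:results}

We first show that the losers can be treated in any individually rational way without harming incentives.

\begin{theorem}\label{th:rules}
Let $1\le k\le n$, and let $\varphi$ be any rule that selects a lottery over $k$-completions at every profile. Then $\varphi$ is SD-individually rational and SD-top-$k$-strategy-proof. If the selected lottery is never SD-dominated by another lottery over $k$-completions, then $\varphi$ is also SD-efficient. In particular, $\varphi^k$ has all three properties.
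\end{theorem}

\begin{proof}
SD-individual rationality is immediate. The other two properties rest on the fact that an object retires only after individual rationality has tied it to the agents who have already traded.

\begin{claim}\label{cl:gap}
Consider any stage of the procedure. Let $\nu$ be an individually rational deterministic assignment that gives every winner so far the object that she won. Then $\nu$ gives every untouched agent a present object.
\end{claim}

\begin{proof}
The objects won so far go to their winners, who are not untouched. So we may assume that some object has retired. Its counter is $n+1$. There are only $n-1$ other objects, so some $g\in\{1,\dots,n\}$ is not the counter of any object. Let $Z$ be the set of objects that have not been won and whose counter exceeds $g$, and let $B$ be the set of their holders. Then $Z$ contains every retired object, and $B$ contains no winner and no untouched agent.

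Let $j\in B$ hold $z\in Z$. She took $z$ as a broker in the last cleared cycle that contained $z$. Just before that clearing, the counter of $z$ was at least $g$, and it was the lowest among her present acceptable objects. Now take any $y\in U_j$ that has not been won so far. At that time $y$ was either present or retired, so its counter was at least $g$. Counters do not decrease, and no counter now equals $g$. Hence $y\in Z$.

Thus every object acceptable to a member of $B$ has been won or lies in $Z$. It follows that $\nu(B)\subseteq Z$. Since $|B|=|Z|$, we get $\nu(B)=Z$. So no retired object goes to an untouched agent.
\end{proof}

Fix an agent $i$ and the reports $P_{-i}$. Clear cycles that do not contain $i$ for as long as possible, each time choosing the one with the lowest-numbered agent. This does not use the report of $i$. Let $O_i$ be the set of objects then present. It depends only on $P_{-i}$ and contains $x_i$.

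\begin{claim}\label{cl:option}
For every report of agent $i$, the following hold.
\begin{enumerate}
\item[(a)] Every $k$-completion gives $i$ an object in $O_i$.
\item[(b)] If $O_i$ contains one of her targets, then she wins her best object in $O_i$.
\item[(c)] If she is a loser, then no $k$-completion gives her one of her targets.
\end{enumerate}
\end{claim}

\begin{proof}
By Claim~\ref{cl:order}, we may start the procedure with the clearings that define $O_i$. Agent $i$ is untouched at the end of them, so Claim~\ref{cl:gap} gives (a). At that stage, a cycle exists and every cycle contains $i$. If $O_i$ contains a target of hers, then she is a seeker pointing to her best object in $O_i$, and she wins it at the next clearing. This proves (b). Part (c) follows from (a) and (b).
\end{proof}

Let $P_i$ be the true preference of $i$, and let $U=U(x,P_i)$ with $r_i(x)\le k$. If $U\cap O_i=\emptyset$, then by (a) she receives an object in $U$ with probability $0$ under every report. Otherwise her best object in $O_i$ lies in $U$. It has rank at most $k$, and it is acceptable because $x_i\in O_i$. So it is a target, and by (b) she receives it with probability $1$ when she reports $P_i$. Hence $\varphi$ is SD-top-$k$-strategy-proof.

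\begin{claim}\label{cl:eff}
If an individually rational deterministic assignment $\nu$ gives every winner an object at least as good as the one she won, then $\nu$ is a $k$-completion.
\end{claim}

\begin{proof}
We use induction on the sequence of cleared cycles. Suppose that $\nu$ gives all winners so far the objects that they won, and let $i$ be a seeker in the next cycle. She is untouched, so $\nu(i)$ is present by Claim~\ref{cl:gap}. She wins her best present object, and $\nu(i)$ is at least as good. So $\nu(i)$ is that object.
\end{proof}

Suppose that $A'$ SD-dominates $\varphi(P_N)$. Under $A'$, every agent receives only acceptable objects, and every winner receives only objects at least as good as the one she won. By the Birkhoff--von Neumann theorem and Claim~\ref{cl:eff}, $A'$ is a lottery over $k$-completions. This proves the statement on SD-efficiency. Finally, SD-dominance strictly lowers the expected total rank, so no lottery over $k$-completions SD-dominates $\varphi^k(P_N)$.
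\end{proof}

We now answer the main question.

\begin{theorem}\label{th:first}
There is an absolute constant $C$ such that, for every $n$,
\[
D_n-C\ \le\ F_n(\varphi^1)\ \le\ D_n .
\]
Hence the maximum of $F_n$ over all SD-efficient, SD-individually rational and SD-top-strategy-proof rules is $(1-1/e)\,n+O(1)$.
\end{theorem}

\begin{proof}
The upper bound holds for every rule, and the last sentence follows from the lower bound and Theorem~\ref{th:rules}. For the lower bound we may assume that $n$ is large.

Since $k=1$, the only target of an agent is her first choice. So every claimed object outside $Y$ goes to an agent who claims it. It suffices to show that the expected number of claimed objects in $Y$ is bounded.

Let $V$ be the set of unclaimed objects and let $m=|V|$. Then $V\subseteq Y$. Let $\mu$ denote the final holdings. Call a set $B\subseteq L$ \emph{closed} if $U_j\cap Y\subseteq\mu(B)$ for all $j\in B$. A union of closed sets is closed.

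\begin{claim}\label{cl:closed}
Every claimed object $z\in Y$ belongs to $\mu(B)$ for some closed set $B\ne L$.
\end{claim}

\begin{proof}
Let $i$ claim $z$. Since $z$ is not won, $i$ is a loser. Draw an arc from a loser $j$ to a loser $j'$ whenever $\mu(j')\in U_j$. Let $B$ consist of the holder of $z$ and all losers reachable from her. Then $B$ is closed. If $i\in B$, then the arc from $i$ to the holder of $z$ lies on a directed cycle, possibly a loop. Trading along this cycle gives a $1$-completion in which $i$ receives $z$. This contradicts Claim~\ref{cl:option}(c), so $i\notin B$.
\end{proof}

Call a nonempty set $B\subseteq N$ \emph{thin} if no member claims her own endowment and
\[
\Bigl|V\cap\bigcup_{j\in B}U_j\Bigr|\le|B| .
\]
An agent who claims her endowment wins it, and $V\subseteq Y$. So every nonempty closed set is thin.

\begin{claim}\label{cl:thin}
Condition on the first choices of all agents, and suppose that $m>n/3$. For $1\le b\le n/6$, a thin set of size $b$ exists with probability at most $24^b/b!$.
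\end{claim}

\begin{proof}
Fix a set $B$ of $b$ agents, none of whom claims her endowment. Read their preferences one agent at a time, from the top down, in \emph{steps}. A step ends when we reach either the current agent's endowment or an unmarked object of $V$ other than her endowment. In the first case we move on to the next agent. In the second case we mark the object.

Given all that has been read, the unread objects of the current preference are in uniformly random order. They include the agent's endowment and all unmarked objects of $V$. So, as long as at most $b$ objects are marked, a step ends at the endowment with conditional probability at most $1/(m-b)\le2/m$.

If $B$ is thin, then at most $b$ objects are ever marked, and all $b$ endowments are reached within $2b$ steps. There are at most $\binom{2b}{b}\le4^b$ choices for the steps at which this happens. Hence $B$ is thin with probability at most $(8/m)^b\le(24/n)^b$. Finally, there are at most $n^b/b!$ choices for $B$.
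\end{proof}

\begin{claim}\label{cl:good}
The following events are overwhelmingly likely.
\begin{enumerate}
\item[(i)] $m>n/3$.
\item[(ii)] There is no set of $11$ objects all of which are unacceptable to the same $n/6$ or more agents.
\item[(iii)] Every object is acceptable to at least $11$ losers.
\end{enumerate}
\end{claim}

\begin{proof}
For (i), $\E m=n/e+O(1)$, and changing one preference changes $m$ by at most $1$. The bounded differences inequality applies.

For (ii), fix $11$ objects. Each agent finds all of them unacceptable with probability at most $1/12$, independently of the others. So $n/6$ or more agents do so with probability at most $e^{-n/72}$. There are at most $n^{11}$ sets to consider.

For (iii), fix an object $y$. Let $\Delta_y$ be the number of agents who find $y$ acceptable, minus the number of distinct objects claimed by these agents. Winners claim distinct objects, so at least $\Delta_y$ losers find $y$ acceptable. Each agent finds $y$ acceptable with probability at least $1/2$. Let $z\ne y$. An agent who owns neither $y$ nor $z$ both claims $z$ and finds $y$ acceptable with probability $1/(2n)$, and for the other two agents this probability is at most $1/n$. So $z$ is claimed by someone who finds $y$ acceptable with probability $1-e^{-1/2}+O(1/n)$. Therefore
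\[
\E\Delta_y\ \ge\ \bigl(e^{-1/2}-\tfrac12\bigr)n-O(1),
\]
where $e^{-1/2}-\frac12>\frac1{10}$. Changing one preference changes $\Delta_y$ by at most $1$. The bounded differences inequality and a union bound over $y$ give (iii).
\end{proof}

Suppose that (i)--(iii) hold, and let $B\ne L$ be closed. The set $Y\setminus\mu(B)$ is nonempty, and its objects are unacceptable to all members of $B$. If $|B|>n/6$, then (ii) gives $|L\setminus B|=|Y\setminus\mu(B)|\le10$. An object of $Y\setminus\mu(B)$ is then acceptable to at most $10$ losers, contrary to (iii). Hence $|B|\le n/6$.

It follows that the union of two closed sets other than $L$ has size at most $n/3<m\le|L|$, so it is again a closed set other than $L$. Thus there is a closed set $B^*\ne L$ that contains all closed sets other than $L$. It has size at most $n/6$ and is empty or thin. By Claim~\ref{cl:closed}, at most $|B^*|$ claimed objects lie in $Y$. By Claims~\ref{cl:thin} and~\ref{cl:good}, the expected number of claimed objects in $Y$ is therefore at most
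\[
\sum_{b\ge1}b\,\frac{24^b}{b!}+n\,e^{-\Omega(n)}=O(1).\qedhere
\]
\end{proof}

The next theorem shows that the maximum is out of reach once the top two positions are protected. It applies to every SD-top-$k$-strategy-proof rule with $k\ge2$, and it assumes neither efficiency nor individual rationality.

\begin{theorem}\label{th:two}
Every SD-top-$2$-strategy-proof rule $\varphi$ satisfies
\[
F_n(\varphi)\ \le\ \Bigl(1-\frac1e-\gamma\Bigr)n+o(n),
\qquad\text{where }\ \gamma=\frac{3-e}{4e(e-1)}>0.015 ,
\]
and the $o(n)$ term does not depend on $\varphi$.
\end{theorem}

\begin{proof}
Let $\Lambda=D_n-F_n(\varphi)$. This is the expected number of claimed objects that go to agents who do not claim them.

Fix $i$ and $P_{-i}$. Let $q(z)$ be the probability that $i$ receives $z$ when she ranks $z$ first. By SD-top-strategy-proofness, it does not depend on the rest of her report. Suppose that $P_i$ ranks $y$ first and $z$ second. She could obtain $z$ with probability $q(z)$ by ranking it first. So under $P_i$ she receives an object in $\{y,z\}$ with probability at least $q(z)$, and hence
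\begin{equation}\label{eq:second}
\varphi_{iz}(P_N)\ \ge\ q(z)-q(y).
\end{equation}

Let $S$ be the set of objects claimed by exactly one agent other than $i$, and let $S'$ be the set of those claimed by at least two such agents. Write $q(S)=\sum_{z\in S}q(z)$, and similarly for $S'$. Now average over $P_i$. By \eqref{eq:second}, the probability that $i$ receives a claimed object that she does not claim is at least
\begin{equation}\label{eq:avg}
\frac1{n(n-1)}\sum_{y\in S'}\sum_{z\in S}\bigl(q(z)-q(y)\bigr)
=\frac{|S'|\,q(S)-|S|\,q(S')}{n(n-1)} .
\end{equation}
The number of claims on a given object converges in distribution to a Poisson variable with mean $1$. Together with the bounded differences inequality, this shows that $|S|/n\to1/e$ and $|S'|/n\to1-2/e$ in mean. Moreover, $q(S)/n$ and $q(S')/n$ lie in $[0,1]$. Taking expectations in \eqref{eq:avg} and summing over $i$, we obtain
\begin{equation}\label{eq:lambda}
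\Lambda\ \ge\ \Bigl(1-\frac2e\Bigr)\alpha-\frac1e\,\alpha'-o(n),
\end{equation}
where $\alpha=\sum_i\E[q(S)/n]$ and $\alpha'=\sum_i\E[q(S')/n]$. Here $q$, $S$ and $S'$ depend on $i$ and $P_{-i}$.

Given $P_{-i}$, the quantity $q(S)/n$ is the probability that $i$ receives her first choice and that this object has exactly two claimants. So $\alpha$ is the expected number of objects that have exactly two claimants and go to one of them. Likewise, $\alpha'$ is the expected number of objects that have at least three claimants and go to one of them. Therefore
\[
\alpha\ \ge\ \frac n{2e}-\Lambda-o(n),\qquad
\alpha'\ \le\ \Bigl(1-\frac5{2e}\Bigr)n+o(n).
\]
Substituting in \eqref{eq:lambda} gives
\[
\Bigl(2-\frac2e\Bigr)\Lambda\ \ge\ \frac{3-e}{2e^2}\,n-o(n),
\]
that is, $\Lambda\ge\gamma n-o(n)$.
\end{proof}

In contrast, protecting any fixed number of positions is compatible with a bounded average rank.

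\begin{theorem}\label{th:rank}
For every fixed $k\ge1$ there is a constant $C_k$ such that $R_n(\varphi^k)\le C_k$ for all $n\ge k$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large in terms of $k$. Generate the profile from independent costs $c_{ix}$, uniform on $[0,1]$, where each agent prefers objects of lower cost. Then $x$ is acceptable to $i$ exactly when $c_{ix}\le c_{ix_i}$. Let $\delta=e^{-k}/8$.

The sets $L$ and $Y$ depend on the costs in a complicated way. We avoid this dependence by using estimates that hold for all large sets simultaneously.

\begin{claim}\label{cl:costs}
The following events are overwhelmingly likely.
\begin{enumerate}
\item[(i)] $|Y|\ge4\delta n$.
\item[(ii)] At most $\delta n$ agents $j$ have $c_{jx_j}<\delta/2$.
\item[(iii)] For all $Z\subseteq X$ and $J\subseteq N$ of size at least $\delta n$,
\[
\sum_{i\in N}\min_{z\in Z}c_{iz}\le\frac4\delta
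\qquad\text{and}\qquad
\sum_{y\in X}\min_{j\in J}c_{jy}\le\frac4\delta .
\]
\end{enumerate}
\end{claim}

\begin{proof}
An object that is in nobody's top $k$ is never won. The number of such objects has mean $n(1-k/n)^n=(8\delta+o(1))n$, and it changes by at most $k$ when one preference changes. The number of agents in (ii) is binomial with mean $\delta n/2$. So (i) and (ii) follow from the bounded differences inequality.

For (iii), fix $Z$. The variables $M_i=\min_{z\in Z}c_{iz}$ are independent and satisfy $\Pr(M_i>t)\le e^{-\delta nt}$ for $t\ge0$. Hence $\E\exp(\delta nM_i/2)\le2$. By Markov's inequality, $\sum_iM_i>4/\delta$ has probability at most $2^ne^{-2n}$. The same argument applies to a fixed $J$. A union bound over all $Z$ and $J$ gives a failure probability of at most $2(4/e^2)^n$.
\end{proof}

Let $\nu$ be a $k$-completion that minimizes $\sum_{i\in L}c_{i\nu(i)}$.

\begin{claim}\label{cl:dual}
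If (i)--(iii) of Claim~\ref{cl:costs} hold, then $\sum_{i\in L}c_{i\nu(i)}\le12/\delta^2$.
\end{claim}

\begin{proof}
On $L$, the assignment $\nu$ is a minimum-cost perfect matching between $L$ and $Y$ that uses only acceptable pairs. By linear programming duality, there are prices $(p_y)_{y\in Y}$ such that
\begin{equation}\label{eq:dual}
c_{i\nu(i)}+p_{\nu(i)}\ \le\ c_{iy}+p_y\qquad\text{for all }i\in L\text{ and }y\in U_i\cap Y.
\end{equation}
Add a constant to all prices so that $0$ is a median price. Define
\[
Z=\{z\in Y:p_z\le0\},\qquad
J=\{j\in L:p_{\nu(j)}\ge0\ \text{ and }\ c_{jx_j}\ge\delta/2\}.
\]
By (i) and (ii), both sets have at least $\delta n$ elements. Let $a_i=\min_{z\in Z}c_{iz}$ and $b_y=\min_{j\in J}c_{jy}$. We show that, for every $i\in L$ and $y=\nu(i)$,
\begin{equation}\label{eq:edge}
c_{iy}\ \le\ a_i+\frac2\delta\,b_y .
\end{equation}

This is clear if $c_{iy}\le a_i$ or $b_y>\delta/2$, so suppose that neither holds. The object $z\in Z$ that attains $a_i$ is then better for $i$ than $y$, and hence acceptable to her. By \eqref{eq:dual},
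\[
c_{iy}+p_y\ \le\ a_i+p_z\ \le\ a_i .
\]
The agent $j\in J$ who attains $b_y$ has $c_{jy}\le\delta/2\le c_{jx_j}$, so $y$ is acceptable to her. By \eqref{eq:dual} again,
\[
0\ \le\ c_{j\nu(j)}+p_{\nu(j)}\ \le\ b_y+p_y .
\]
Together these give $c_{iy}\le a_i+b_y$, which implies \eqref{eq:edge}.

Summing \eqref{eq:edge} over $i\in L$ and using (iii), we get $\sum_{i\in L}c_{i\nu(i)}\le4/\delta+8/\delta^2\le12/\delta^2$.
\end{proof}

It remains to convert costs into ranks. Let $\xi_i$ be the sum of those $r\in\{1,\dots,n\}$ for which the $r$-th lowest cost of agent $i$ is below $r/(2n)$. Then $r_i(x)\le2nc_{ix}+\xi_i$ for every $x$. The number of her costs below $r/(2n)$ is binomial with mean $r/2$. By Chernoff's bound, it is at least $r$ with probability at most $e^{-r/6}$. Hence $\E\xi_i\le\sum_{r\ge1}re^{-r/6}<36$.

Every winner receives an object of rank at most $k$. So, on the events of Claim~\ref{cl:costs}, the total rank of $\nu$ is at most $kn+24n/\delta^2+\sum_i\xi_i$. It is always at most $n^2$. The completions used by $\varphi^k$ have total rank no larger than that of $\nu$. Therefore
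\[
R_n(\varphi^k)\ \le\ k+\frac{24}{\delta^2}+36+n\,e^{-\Omega(n)} ,
\]
which is bounded for fixed $k$.
\end{proof}

Consequently, no fixed number of protected positions forces a rule to be even close to TTC.

\begin{corollary}\label{cor}
For every fixed $k\ge1$ there is $\eta_k>0$ such that, for all large $n$, the expected number of agents who do not receive their TTC object under $\varphi^k$ is at least $\eta_kn$.
\end{corollary}

\begin{proof}
Let $\theta_n$ be the expected share of such agents. By \eqref{eq:ttc}, the expected share of agents whose object under $\varphi^k$ has rank greater than $r$ is at least $\frac{n-r}{n(r+1)}-\theta_n$. Choose $s$ with $\sum_{r=0}^{s-1}\frac1{r+1}\ge C_k+1$. Summing over $r=0,\dots,s-1$ and using Theorem~\ref{th:rank}, we obtain
\[
C_k\ \ge\ R_n(\varphi^k)\ \ge\ C_k+1-s\,\theta_n-o(1).
\]
Hence $\theta_n\ge1/(2s)$ for all large $n$.
\end{proof}

\end{document}
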